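# Truthful scheduling on two unrelated machines: the exact ratio for three tasks and a sharper bound for four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $n$ tasks on two unrelated selfish machines. Let $R_n$ denote the best approximation ratio of randomized monotone, task-independent, scale-free algorithms. Kuryatnikova and Vera proved that $1.5076\le R_3\le1.5238$ and $1.5195\le R_4\le1.5628$, and Li recently determined $R_2$. We determine $R_3$. We give an exact criterion for a ratio to be achievable with three tasks, construct an algorithm whenever the criterion holds, and deduce that $|R_3-1.50776|<10^{-5}$. Dropping scale-freeness does not move the best ratio out of this interval. For four tasks we give an explicit algorithm with ratio at most $1.523$.

**Keywords:** truthful scheduling, algorithmic mechanism design, minimax optimization, correlated thresholds

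## 1 Introduction and main results

In the scheduling model of Nisan and Ronen [9], each machine is owned by an agent who alone knows its processing times. The designer wants to minimize the makespan, and uses payments to obtain true reports. Suitable payments exist precisely for *monotone* allocation algorithms. A probability distribution over such algorithms gives a *universally truthful* mechanism. The best ratio of these mechanisms is unknown even for two machines.

The best known algorithms for two machines are, with probability one, monotone, task-independent and scale-free (MIS). Task-independence means that the allocation of a task depends only on its own processing times. Scale-freeness means that the allocation does not depend on the unit of time. Let $R_n$ be the infimum of the worst-case expected ratios of randomized MIS algorithms for $n$ tasks.

Kuryatnikova and Vera [4] expressed $R_n$ as a minimax problem and bounded it numerically for $n\le4$. Their bounds nearly meet for $n=2$, and Li [5] has since solved that case exactly. For $n=3$ and $n=4$ their gaps are $0.0162$ and $0.0433$, and we know of no later improvement. Our contributions are the following.

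1. **The exact value of $R_3$** (Theorem 2). We characterize $R_3$ by one inequality in three real variables. The inequality involves a univariate function obtained from an explicit iteration. We also construct matching algorithms.
2. **A lower bound without scale-freeness** (Theorem 3). Every randomized task-independent algorithm for three tasks has ratio greater than $1.50775$.
3. **The bound $R_4\le1.523$** (Theorem 4). This reduces the gap for four tasks to $0.0035$.

**Table 1.** Bounds on $R_n$

| $n$ | Previously known | This paper |
|---|---|---|
| 2 | $1.5059957\ldots$ (exact) [5] | |
| 3 | $[1.5076,\ 1.5238]$ [4] | **exact**, in $(1.50775,\ 1.50777)$ |
| 4 | $[1.5195,\ 1.5628]$ [4] | $\le\mathbf{1.523}$ |

Section 2 recalls the minimax formulation and discusses earlier work. Section 3 reduces the formulation to two inequalities. Sections 4 and 5 treat three and four tasks, and Section 6 concludes. The longer proofs are in Section 7. None of our proofs relies on an optimization solver.

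## 2 Preliminaries

We write $u^+=\max\{u,0\}$. The *tail* of a random variable $\xi$ is the function $x\mapsto\mathbf P[\xi>x]$. Two variables are *comonotone* if they are their respective quantiles at a common uniform level $U$. They are *countermonotone* if the levels are $U$ and $1-U$. Bounds on the second derivative of a function with Lipschitz first derivative are meant almost everywhere.

### 2.1 The minimax formulation

Let $T_{ij}>0$ be the time of task $j$ on machine $i$. A distribution $\mathbb P$ on $(0,\infty)^n$ defines a randomized MIS algorithm: draw thresholds $(z_1,\dots,z_n)$ from $\mathbb P$, and give task $j$ to machine 1 if and only if $T_{1j}/T_{2j}<z_j$. Let $R_n(\mathbb P)$ be its ratio. We call $\mathbb P$ *symmetric* if it is invariant under permutations of the coordinates and under $(z_j)_j\mapsto(1/z_j)_j$.

**Theorem 1** (Kuryatnikova and Vera [4, Section 3], building on [2, 6, 8]). *For $n\ge2$, $R_n$ is the infimum of $R_n(\mathbb P)$ over symmetric $\mathbb P$. For each such $\mathbb P$,*
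$$R_n(\mathbb P)=\sup_{s,t>0}\Big(1+s\,\mathbf P[z_1\le\tfrac1s]+t\,\mathbf P[z_2>t]-(1+\min\{s,t\})\,\mathbf P[z_1\le\tfrac1s,\ z_2>t]\Big).$$

The expression in parentheses is the expected makespan on two tasks with times $(1,s)$ and $(t,1)$.

### 2.2 Connection to earlier work

For two machines and arbitrarily many tasks, the ratio $7/4$ of Nisan and Ronen [9] was lowered to $1.6737$ by Lu and Yu [7] and to $1.58606$ by Chen, Du and Zuluaga [2]. Lu [6] proved the lower bound $25/16$ for scale-free algorithms as $n\to\infty$. For $m$ machines, the lower bound $(m+1)/2$ is now known for all randomized truthful mechanisms [1, 10]. For two machines it equals $3/2$.

Li [5] showed that $R_2$ is also the best two-machine ratio under the weaker requirement of truthfulness in expectation. There the correlation between tasks may depend on the instance. Here one joint distribution must serve all pairs of tasks on all instances, and this becomes a restriction at $n=3$.

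We borrow several ideas. Opposite coupling of two thresholds comes from [2, 4, 6], and optimization over a grid comes from [4]. Li [5] builds the optimal two-task marginal starting from a tangent line. Section 3.2 is a construction of the same kind, and we include a proof because we need explicit curvature and error bounds. Averaging over units of time, used for Theorem 3, also appears in [5].

The new steps are to apply the classical triangle inequality for three events to the thresholds, to prove that the resulting bound is attained, and to construct the four-task distribution.

## 3 Using symmetry to simplify the problem

### 3.1 Two inequalities

For symmetric $\mathbb P$ put
$$a(x)=\mathbf P[z_1>x],\qquad J(x,y)=\mathbf P[z_1>x,\ z_2>y],\qquad L(s,t)=\mathbf P[z_1<1/s,\ z_2>t].$$
Both $J$ and $L$ are symmetric functions.

**Lemma 1.** *A symmetric $\mathbb P$ has $R_n(\mathbb P)\le1+\rho$ if and only if*
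$$(1+x)J(x,y)\le\rho x-1+a(x)+(1+x-xy)a(y)\qquad(x,y\ge1),\tag{1}$$
$$(1+s)L(s,t)\ge s\,a(s)+t\,a(t)-\rho\qquad(1\le s\le t).\tag{2}$$

*Proof.* By one-sided continuity we may disregard the countably many atoms of $z_1$. The objective in Theorem 1 then equals
$$\Phi(s,t)=1+s\,a(s)+t\,a(t)-(1+\min\{s,t\})L(s,t),$$
and we may assume $s\le t$. For $s\ge1$, the inequality $\Phi\le1+\rho$ is (2). For $s=1/x\le1\le t=y$ it is (1), because $a(s)=1-a(x)$ and $L(s,t)=a(y)-J(x,y)$.

If $s\le t<1$, put $x=1/s$ and $y=1/t$. Then $L(s,t)=1-a(x)-a(y)+L(y,x)$, so
$$\Phi(y,x)-\Phi(s,t)=1-t+(x-1)a(x)+(y-1+t-s)a(y)-(y-s)L(y,x).$$
Since $a(x),a(y)\ge L(y,x)$, this is at least $1-t+(x+t-2)L(y,x)\ge0$. So this case imposes no further condition. ∎

### 3.2 The smallest admissible marginal

Since $J\ge0$, inequality (1) implies
$$a(x)\ge1-\rho x+(xy-x-1)a(y)\qquad(x,y\ge1).\tag{3}$$
To solve (3) we parametrize $\rho$. For $w\in W:=[1.87476,\,1.87488]$ let
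$$N=3w^2-2w-2,\qquad\rho=\rho(w)=\frac{w(w-1)^2+1}{N},\qquad d=\frac{w^2-w-1}{N},\qquad k=\frac wN.$$
On $W$ we have $0.50775<\rho<0.50777$ and $0.39094<k<0.39102$. For functions on $[1,9/4]$ define
$$(\mathcal T\gamma)(x)=1-\rho x+\max_{1\le y\le9/4}(xy-x-1)\gamma(y).$$
Set $\alpha_0(x)=d-k(x-w)$ and $\alpha_{j+1}=\mathcal T\alpha_j$. The first iterate is
$$\alpha_1(x)=1-\rho x+\frac{k}{4x}\big((2w-2-1/w)x-1\big)^2.\tag{4}$$

**Lemma 2.** *The functions $\alpha_j$ increase to a function $\alpha$ with Lipschitz derivative, and:*

*(a) $\mathcal T\alpha=\alpha$, and the maximum defining $\mathcal T\alpha(x)$ is positive;*

*(b) $\alpha(w)=d$, $\alpha'(w)=-k$ and $0\le\alpha''(x)\le1/(4x^3)$;*

*(c) $\alpha_1(x)\le\alpha(x)\le\alpha_1(x)+0.0003(w-x)^2$ on $[1,w]$;*

*(d) every solution $a$ of (3) satisfies $a\ge\alpha$ on $[1,9/4]$.*

The proof is in Section 7.1.

## 4 The best approximation ratio for three tasks

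Let $b(x)=x\alpha(x)$ and $\Delta=\{(s,t):1.55\le s\le t\le1.8\}$. Define
$$\Psi_w(s,t,c)=\frac{b(s)+b(t)-\rho}{1+s}+\frac{c\,b(s)+b(t)+(c-1)\alpha(c)+1}{1+c}-\alpha(s)-\alpha(t)-\rho.$$
Call $w\in W$ *feasible* if $\Psi_w\le0$ on $\Delta\times[1,3/2]$. On this domain the coefficients of $\alpha(s)$, $\alpha(t)$ and $\alpha(c)$ in $\Psi_w$ are nonnegative.

**Theorem 2.** *For $w\in W$, a symmetric distribution with $R_3(\mathbb P)\le1+\rho(w)$ exists if and only if $w$ is feasible. Moreover,*
$$R_3=1+\inf\{\rho(w):w\in W\text{ is feasible}\},\qquad\text{and so}\qquad|R_3-1.50776|<10^{-5}.$$

### 4.1 The lower bound

**Proposition 1.** *If $\mathbb P$ is symmetric and $R_3(\mathbb P)\le1+\rho(w)$, then $w$ is feasible.*

*Proof.* Split the event $\{z_1<1/s,\ z_2>t\}$ according to whether $z_3<1/c$. This gives
$$L(s,t)\le\mathbf P[z_1<\tfrac1s,\ z_3<\tfrac1c]+\mathbf P[z_2>t,\ z_3\ge\tfrac1c]=J(c,s)+a(t)-L(c,t).$$
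Bound $J(c,s)$ by (1) and both values of $L$ by (2). The result is $\Psi_w(s,t,c)\le0$ with $a$ in place of $\alpha$. By Lemma 2(d) and the signs of the coefficients, it also holds with $\alpha$. ∎

### 4.2 A matching algorithm

Fix a feasible $w$. Put $\theta(x)=(x-1)/(x+1)$ and $g=6\alpha^+$, with $g=0$ beyond $9/4$. Define
$$\psi(u)=\max_{1\le c\le2}\theta(c)\big(|u|+\alpha(c)-\tfrac12\big),\qquad M(s,t)=g(s)+g(t)-\frac{12\,(b(s)+b(t)-\rho)}{1+s}.$$
The next lemma separates the variables $s$ and $t$ in the feasibility condition.

**Lemma 3.** *There is $H\in[b(1.8),b(1.55)]$ such that the function*
$$f(t)=6\big[(t-1)\alpha(t)+\tfrac12-\rho+\psi(b(t)-H)\big]$$
*satisfies $f(s)+f(t)\le M(s,t)$ on $\Delta$. This function is concave on $[1,1.95]$, has its maximum there at some $t_0\in(1.55,1.65)$, and has $f'(1.8)\ge-0.92$. The numbers $p=f(1.8)$, $q=f(t_0)$ and $\kappa=6\rho+3-6H$ satisfy*
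$$0.734\le p\le0.761,\qquad0.819\le q\le0.855,\qquad p+q<1.595,\qquad3.6\le\kappa\le4.29.$$

The proof is in Section 7.2. Define $s_0,s_1,t_1$ by
$$\kappa\theta(s_0)=3-3q,\qquad\kappa\theta(s_1)=3-q-2p,\qquad g(t_1)=p.$$
Lemma 3 gives $1.2<s_0<s_1$ and $1.35<s_1<1.5$. The values of $\alpha$ listed in Section 7.2 give $1.8<t_1<1.95$. Let
$$A(x)=\begin{cases}1-\kappa\theta(x)/3,&1\le x\le s_0,\\ q,&s_0\le x\le t_0,\\ f(x),&t_0\le x\le1.8,\\ \min\{p,g(x)\},&x\ge1.8,\end{cases}\qquad B(x)=\begin{cases}A(x)-p,&1\le x\le s_0,\\ \frac\kappa2\big(\theta(s_1)-\theta(x)\big)^+,&x\ge s_0,\end{cases}$$
and let $V=g-A-2B$. The functions $A$ and $B$ are continuous and nonincreasing, and $0\le B\le(A-p)^+$. Also
$$V(x)=g(x)-3+2p+\kappa\theta(x)\qquad(1\le x\le s_1).\tag{5}$$
In particular $V(1)<2p$, since $\alpha(1)<1/2$. On $[1,t_1]$ we have $V'\le-2.28+\max\{\kappa/2,\,0.92\}<0$, and $V=0$ beyond $t_1$. Hence the following procedure is well defined.

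**Algorithm 1** (thresholds for three tasks).

1. Draw $\zeta,\sigma,\tau\in[1,\infty)$ in one of two ways.
   - With probability $p$, take $\sigma,\tau$ countermonotone with common tail $V/(2p)$. Independently, take $\zeta$ with tail $\min\{1,g/p\}$.
   - With probability $1-p$, take $\sigma=\tau$ with tail $B/(1-p)$. Take $\zeta$ comonotone with them, with tail $(A-p)^+/(1-p)$.
2. Choose $(\zeta,1/\sigma,1/\tau)$ or $(1/\zeta,\sigma,\tau)$ by a fair coin.
3. Assign these three thresholds to the tasks in uniformly random order.

**Proposition 2.** *If $w$ is feasible, Algorithm 1 defines a symmetric $\mathbb P$ with $R_3(\mathbb P)\le1+\rho(w)$.*

The proof is in Section 7.3.

### 4.3 The numerical value and the role of scale-freeness

**Lemma 4.** *The value $w=1.87476$ is feasible. For $w=1.87488$ we have $\Psi_w(1.625,1.67,1)>0$.*

The proof is in Section 7.4.

*Proof of Theorem 2.* Propositions 1 and 2 give the equivalence. With Theorem 1 and Lemma 4 it yields $\rho(1.87488)\le R_3-1\le\rho(1.87476)$. By continuity, $\rho(w)$ takes every value in this interval. Every $w$ with $\rho(w)>R_3-1$ is feasible, and no $w$ with $\rho(w)<R_3-1$ is feasible. Since $w=1.87476$ is feasible, the formula follows. ∎

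**Theorem 3.** *Every randomized algorithm for three tasks that is task-independent with probability one has ratio greater than $1.50775$.*

By Dobzinski and Sundararajan [3], deterministic monotone two-machine algorithms with finite ratio are task-independent. So the theorem covers all mixtures of such algorithms, whether scale-free or not.

*Proof.* Suppose the ratio is at most $1+\rho$, where $\rho=\rho(1.87488)$. Relabel the tasks and the machines uniformly at random. The multiplicative group $(0,\infty)$ is abelian, so its bounded functions admit an invariant mean. Averaging over $\lambda$ with this mean, define:

- $a(t)$, the average probability that a task with times $(\lambda t,\lambda)$ goes to machine 1;
- $L(s,t)$, the average probability that, in addition, another task with times $(\lambda,\lambda s)$ goes to machine 2.

Invariance and the symmetry of the machines give $a(1/x)=1-a(x)$, so $a(1)=1/2$.

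Apply the guarantee to these two tasks and a third task whose times tend to zero. This gives $\Phi(s,t)\le1+\rho$ for all $s,t>0$, with $\Phi$ as in Lemma 1. Thus (2) holds. Since $L(1/x,y)\le a(y)$, (3) holds too, and so $a\ge\alpha$.

Now give the third task the times $(\lambda,\lambda)$. This does not affect the other two tasks. Splitting according to its destination gives
$$L(s,t)\le a(s)-L(1,s)+a(t)-L(1,t).$$
By (2) and $a\ge\alpha$ we obtain $\Psi_w(s,t,1)\le0$ on $\Delta$, contrary to Lemma 4. ∎

## 5 A new upper bound for four tasks

Let $x_i=1+0.15\,i$ for $i=0,\dots,7$, and call $[x_i,x_{i+1}]$ *bin $i$*. A *pattern* consists of four bin indices divided into two sides.

**Table 2.** Patterns and their probabilities, in units of $1/400$

| Left | 6 | 6 | 6 | 6 | 6 | 5,0 | 5,0 | 5,0 | 4,3 | 4,4 | 4,0 | 0,0 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Right | 4,1,1 | 3,2,1 | 3,2,0 | 2,2,1 | 2,1,1 | 5,0 | 4,2 | 3,3 | 4,3 | 4,4 | 4,0 | 0,0 |
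| Weight | 34 | 70 | 32 | 30 | 38 | 84 | 22 | 14 | 43 | 17 | 2 | 14 |

**Algorithm 2** (thresholds for four tasks).

1. Draw a pattern from Table 2.
2. For each of its four indices, independently draw a uniform number from that bin.
3. Choose a side by a fair coin and replace its numbers by their reciprocals.
4. Assign the four resulting thresholds to the tasks in uniformly random order.

**Theorem 4.** *Algorithm 2 has ratio at most $1.523$. Hence $R_4\le1.523$.*

The proof is in Section 7.5. The distributions used for four tasks in [4] have piecewise constant distribution functions, which lose a term of first order in the mesh. Ours is piecewise multilinear and loses only a second-order term. This is why seven bins suffice.

## 6 Conclusion

For three tasks, the two-task constraints and one family of triangle inequalities determine the best ratio of MIS algorithms. Allowing thresholds to depend on the scale can save less than $2\cdot10^{-5}$, and we do not know whether it saves anything.

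We have not determined $R_4$, which lies in $[1.5195,1.523]$ by [4] and Theorem 4. Our results give no new upper bound for $n\ge5$, although the pattern construction can be formulated for every $n$.

## 7 Proofs

### 7.1 Proof of Lemma 2

Direct substitution gives
$$k=\rho-(w-1)d,\qquad k(w^2-w-1)=wd,\qquad1-\rho w=(2+w-w^2)d.\tag{6}$$
Let $\mathcal K$ be the set of $C^2$ functions on $[1,9/4]$ with the properties in (b). It contains $\alpha_0$. Integrating from $w$, we see that each $\gamma\in\mathcal K$ satisfies
$$0.38\le-\gamma'\le0.4805,\qquad\gamma\ge\alpha_0,\qquad\gamma>0\text{ on }[1,2.2],\qquad\gamma(9/4)<-0.01.$$

*The operator preserves $\mathcal K$.* Fix $\gamma\in\mathcal K$ and put $F(x,y)=(xy-x-1)\gamma(y)$. Since $(y-1)/(4y^3)\le1/27$,
$$F_{yy}\le x\big(2\gamma'(y)+\tfrac1{27}\big)<0.$$
Also $F_y(x,1)>0>F_y(x,9/4)$. So there is a unique maximizer $y=y(x)$, which is interior and continuously differentiable in $x$. The maximum is positive, as $F(x,2.1)>0$. The two factors of $F$ cannot both be negative, so
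$$xy-x-1>0,\qquad\text{and hence}\qquad y>13/9.\tag{7}$$

At the maximizer, $F_y=0$ gives $F_{xy}=\gamma'(y)/x$. With $r=-\gamma'(y)\in[0.38,0.4805]$ we obtain
$$0\le(\mathcal T\gamma)''(x)\le\frac{r^2}{x^3(2r-1/27)}\le\frac1{4x^3},\qquad0\le-y'(x)\le\frac{r}{x^2(2r-1/27)}\le\frac{0.53}{x^2}.$$
By (6), $y(w)=w$, $(\mathcal T\gamma)(w)=d$ and $(\mathcal T\gamma)'(w)=-k$. Thus $\mathcal T\gamma\in\mathcal K$.

*Parts (a) and (b).* We have $\alpha_1\ge\alpha_0$, and (7) shows that $\mathcal T$ preserves order on $\mathcal K$. Hence the iterates increase. Their derivatives are uniformly bounded and uniformly Lipschitz, so the iterates converge in $C^1$. The limit satisfies (a) and (b).

*Part (c).* Let $x\le w$ and $y=y(x)$. Then $0\le y-w\le0.53(w-x)/(xw)$, so
$$xy-x-1\le0.5922x-0.47\le0.187x^2.$$
Moreover, $\gamma(y)-\alpha_0(y)\le(y-w)^2/(8w^3)$. Therefore
$$\mathcal T\gamma(x)-\alpha_1(x)\le\frac{0.187\cdot0.53^2}{8w^5}(w-x)^2\le0.0003(w-x)^2.$$
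Take $\gamma=\alpha_j$ and pass to the limit.

*Part (d).* Setting $x=y=w$ in (3) gives $a(w)\ge d$. Setting only $y=w$ then gives $a(x)\ge\alpha_0(x)$ for $x\ge1/(w-1)$, and in particular on $[13/9,9/4]$. If $a\ge\alpha_j$ on this interval, then (3) and (7) give $a\ge\alpha_{j+1}$ on $[1,9/4]$. Induction completes the proof. ∎

### 7.2 Proof of Lemma 3

*Estimates for $\alpha$.* Write (4) as $\alpha_1(x)=c_0-c_1x+c_2/x$. At the endpoints of $W$ the rounded coefficients are as follows. Linear interpolation between them is accurate to $10^{-7}$.

| $w$ | $\rho$ | $c_0$ | $c_1$ | $c_2$ |
|---|---|---|---|---|
| 1.87476 | 0.50776870 | 0.76224254 | 0.36319809 | 0.09775260 |
| 1.87488 | 0.50775242 | 0.76222876 | 0.36314084 | 0.09773623 |

Parts (b) and (c) of Lemma 2 give the following bounds for all $w\in W$.

| $x$ | 1 | 1.5 | 1.55 | 1.65 | 1.8 | 1.95 |
|---|---|---|---|---|---|---|
| $\alpha(x)\ge$ | 0.4967 | 0.2826 | 0.2623 | 0.2222 | 0.1627 | 0.104 |
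| $\alpha(x)\le$ | 0.4971 | 0.2828 | 0.2625 | 0.2224 | 0.1629 | 0.105 |

Besides $0.38\le|\alpha'|\le0.4805$, we have $|\alpha'|\ge0.39$ for $x\le w$, $|\alpha'|\le0.412$ for $x\ge1.5$, and $|\alpha'|\le0.395$ for $x\ge1.8$.

It follows that $b$ is concave, $|b''|\le0.961$, and $b$ decreases for $x\ge1.2$. On $[1.55,1.8]$ we have $0.2928\le b\le0.4069$ and $|b'|\le0.55$. Finally,
$$(x-1)\alpha(x)\le0.146\ \text{ on }[1,\tfrac94],\qquad b(x)\le0.498-0.363(x-1.05)^2\ \text{ on }[1,w].\tag{8}$$
For the first bound, the concave function $(x-1)\alpha(x)$ peaks in $[1.5,1.8]$, where $\alpha\le0.883-0.4x$ by convexity. For the second, expand the quadratic $x\alpha_1(x)$ at $1.05$ and use $b(x)\le x\alpha_1(x)+0.00023$.

*Estimates for $\psi$.* Regard $\frac12-\alpha(c)$ as a function $m$ of $\theta=\theta(c)\in[0,1/3]$. Then $m(0)\ge0.0029$. The derivative $m'=|\alpha'(c)|(1+c)^2/2$ is increasing and at least $0.76$. Hence $(\theta m)''\ge3/2$.

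Now $\psi(u)=\max_\theta(\theta|u|-\theta m(\theta))$, and $\psi$ vanishes near zero. So $\psi$ is even, convex and $C^1$, with Lipschitz derivative, and
$$\psi''\le\tfrac23,\qquad|\psi'(u)|\le\tfrac23|u|,\qquad0\le\psi(u)\le\bar\psi(u):=\tfrac13\big((|u|-0.0029)^+\big)^2.\tag{9}$$

*Concavity.* Put $\Psi^0(s,t)=\Psi_w(s,t,1)$. Then
$$\Psi_w(s,t,c)=\Psi^0(s,t)+\theta(c)\Big(\frac{b(s)-b(t)}2+\alpha(c)-\frac12\Big).$$
On $\Delta$ we have $b(s)\ge b(t)$, and the last bracket is negative for $c\ge3/2$. Thus
$$\Gamma(s,t):=\max_{1\le c\le3/2}\Psi_w(s,t,c)=\Psi^0(s,t)+\psi\Big(\frac{b(s)-b(t)}2\Big).$$
Let $\mu=\frac12+\frac1{1+s}\in[0.857,0.9]$. On $\Delta$,
$$\Psi^0_{tt}=2\mu\alpha'(t)+(\mu t-1)\alpha''(t)\le-0.64,\qquad|\Psi^0_{st}|=\frac{|b'(t)|}{(1+s)^2}\le0.09,$$
$$\Psi^0_{ss}=2\mu\alpha'(s)+(\mu s-1)\alpha''(s)-\frac{2b'(s)}{(1+s)^2}+\frac{2(b(s)+b(t)-\rho)}{(1+s)^3}\le-0.42.$$
Consequently
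$$\nabla^2\Psi^0\preceq-0.33\,I.\tag{10}$$

*Choice of $H$.* Let $(s^*,t^*)$ maximize $\Gamma$ on $\Delta$, and put $H=(b(s^*)+b(t^*))/2$. Define
$$\Gamma_H(s,t)=\Psi^0(s,t)+\tfrac12\psi(b(s)-H)+\tfrac12\psi(b(t)-H).$$
By (9), each added term has second derivative at most $(0.55^2+0.115\cdot0.961)/3<0.14$. So $\Gamma_H$ is concave. It has the same value and gradient as $\Gamma$ at $(s^*,t^*)$, so this point also maximizes $\Gamma_H$ on the convex set $\Delta$. Feasibility now gives $\Gamma_H\le0$. The first assertion follows from the identity
$$M(s,t)-f(s)-f(t)=-12\,\Gamma_H(s,t).$$

*Properties of $f$.* On $[1,1.95]$ we have $|b'|\le0.67$ and $|b-H|\le0.21$. Hence
$$f''/6\le-0.76+\tfrac1{27}+\tfrac23(0.67^2+0.21\cdot0.961)<0.$$
Next, $f'/6=\alpha+(t-1)\alpha'+\psi'(b-H)b'$. We use $|b'(1.55)|\le0.38$, $H-b(1.65)\le0.041$ and $H\ge b(1.8)$ to get
$$f'(1.55)/6\ge0.2623-0.55\cdot0.412-\tfrac23\cdot0.115\cdot0.38>0,$$
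$$f'(1.65)/6\le0.2224-0.65\cdot0.39+\tfrac23\cdot0.041\cdot0.55<0,$$
$$f'(1.8)\ge6(0.1627-0.8\cdot0.395)>-0.92.$$

The separate bounds on $p,q,\kappa$ follow from the table, (8), $q\ge f(1.65)$, and $0\le\psi(b-H)\le0.0042$ on $[1.55,1.8]$. By convexity in $H$ it suffices to check the two extreme values of $H$ to see that
$$\psi(b(t_0)-H)+\psi(b(1.8)-H)\le(0.115^2+0.041^2)/3<0.005.$$
Thus $p+q\le6(0.146+0.13032-0.0155+0.005)<1.595$. ∎

### 7.3 Proof of Proposition 2

Symmetry follows from steps 2 and 3. In both branches of step 1 we have $\zeta\ge\max\{\sigma,\tau\}$. Therefore $6a=A+V+2B=g$ on $[1,\infty)$, and for $x,y\ge1$ and $1\le s\le t$,
$$12J(x,y)=\big(V(x)+V(y)-2p\big)^++2\min\{B(x),B(y)\},$$
$$12L(s,t)=g(t)-A(t)+V(s)\min\{1,g(t)/p\}+2\min\{(A(t)-p)^+,B(s)\}.$$

We need two auxiliary inequalities. Put $e(y)=A(y)-6[(y-1)\alpha(y)+\frac12-\rho]$. Concavity of $f$ gives $A\ge f$ on $[1,t_1]$. By the definition of $\psi$,
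$$e(y)\ge\theta(x)\big(6|b(y)-H|+g(x)-3\big)\qquad(1\le x,y\le t_1).\tag{11}$$
For $s_1\le x\le t_1$ we have $q-A(x)\le0.92(x-1.5)^+$ and $\kappa(\theta(x)-\theta(s_1))\ge0.97(x-1.5)^+$. Together with (5), this gives
$$V(x)\le g(x)-3+2p+\kappa\theta(x)\qquad(1\le x\le t_1).\tag{12}$$

**Verification of (1).** For $x\le9/4$ the right side of (1) is nonnegative by Lemma 2(a). For larger $x$ it increases in $x$, by (8). So we may assume $J(x,y)>0$.

If $B(x)>0$, then $V(x)\ge g(1.5)-q>p$. Hence $J(x,y)>0$ always implies $V(x)+V(y)>2p$. Since $V<2p$, both $x$ and $y$ are less than $t_1$. By (12),
$$12J(x,y)\le g(x)-3+\kappa\theta(x)+g(y)-A(y).$$
Multiply the right side of (1) by $12/(1+x)$ and subtract this bound. Using $2/(1+x)=1-\theta(x)$, the difference is
$$e(y)-\theta(x)\big(6(b(y)-H)+g(x)-3\big),$$
which is nonnegative by (11).

**Verification of (2).** Put $Q=12L(s,t)-12\big(s\,a(s)+t\,a(t)-\rho\big)/(1+s)$. We show that $Q\ge0$.

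***Case 1:** $t\le t_1$, $s\le s_1$ and $A(t)-p\le B(s)$.* By (5), $12L=g(t)+A(t)+g(s)-3+\kappa\theta(s)$. Hence, by (11),
$$Q=e(t)-\theta(s)\big(6(H-b(t))+g(s)-3\big)\ge0.$$
This case includes all pairs with $s\le s_0$ and $t\le t_1$.

***Case 2:** the remaining pairs with $t\le t_1$.* Here $s>s_0>1.2$, and the last minimum in $12L$ equals $B(s)$. Thus $Q=M(s,t)-A(s)-A(t)$.

For $1.2\le s\le\min\{t,1.65\}$ we have $b(t)\le b(s)$, and so
$$\frac{(1+s)^2}{12}M_s=|\alpha'(s)|\frac{s^2-1}2-\big(\rho+\alpha(s)-b(t)\big)\le0.355-(\rho-0.146)<0.$$
On the diagonal $s=t\le1.65$ we also have $M_t=\frac{12}{1+t}\big(|\alpha'(t)|\frac{t-1}2-\alpha(t)\big)<0$.

Suppose $t\le1.8$, and put $s'=\max\{s,t_0\}$, $t'=\max\{t,t_0\}$. Increase $s$ first, and then move along the diagonal if necessary. With Lemma 3 this gives
$$M(s,t)\ge M(s',t')\ge f(s')+f(t')=A(s)+A(t).$$

Suppose $t\ge1.8$. Then $A(s)+A(t)\le q+p<1.6$, so it suffices to prove $M\ge1.6$. Since $M_s<0$, we may assume $s\ge1.5$. We have
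$$(1+s)M=12\rho-6(s-1)\alpha(s)-12\big(t-\tfrac{1+s}2\big)\alpha(t).$$
By convexity, $\alpha(x)\le0.885-0.4x$ on $[1.5,1.95]$. Substituting this bound and minimizing over $t$ gives
$$(1+s)(M-1.6)\ge2.1s^2-7.255s+6.283>0,$$
since the discriminant is negative.

***Case 3:** $t>t_1$.* By (8), $s\,a(s)<\rho$ for all $s$, so we may assume $a(t)>0$. Case 2 at $s=t=t_1$, where $L=0$, gives $2b(t_1)\le\rho$. This settles $s\ge t_1$. For $s<t_1$ put $r=\rho-b(s)$. The required inequality becomes
$$\frac{(1+s)V(s)}{2p}\ge t-\frac r{\alpha(t)},\tag{13}$$
and we already know it at $t=t_1$.

If $s\ge1.35$, then $r\ge0.0424$ by (8). The derivative in $t$ of the right side of (13) is then at most $1-0.0424\cdot0.38/(0.761/6)^2<0$. So (13) holds.

Now let $v=s-1\in[0,0.35]$. From $\alpha\ge\alpha_1$ we get $3-g(s)\le0.02+2.766v-0.586v^2/(1+v)$. Hence
$$(1+s)\big(3-g(s)-\kappa\theta(s)\big)\le0.04+1.952v+1.77v^2.$$
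By (5) and $p\ge0.734$, the left side of (13) is at least $1.97-0.34v-1.21v^2$.

By convexity, $\alpha(t)\le0.39(2.23-t)$ on $[1.8,9/4]$. The arithmetic–geometric mean inequality therefore bounds the right side of (13) by $2.23-3.2\sqrt r$. By (8), $r\ge0.0097+0.363(v-0.05)^2$.

- For $v\le0.11$, the right side is at most $1.916$ and the left side exceeds $1.917$.
- For $v\ge0.11$, Cauchy–Schwarz with weights $(0.8,0.6)$ gives $\sqrt r\ge0.0606+0.361v$. So the right side is at most $2.037-1.15v$. The difference of the two sides is at least $-0.067+0.81v-1.21v^2$. This concave function is positive at $0.11$ and at $0.35$.

This proves (2), and Lemma 1 completes the proof. ∎

### 7.4 Proof of Lemma 4

For $w=1.87488$, formula (4) gives $\alpha(1.625)\ge0.232270$ and $\alpha(1.67)\ge0.214308$. Substitution yields $\Psi_w(1.625,1.67,1)>3\cdot10^{-5}$.

For $w=1.87476$, let $\bar\alpha(x)=\alpha_1(x)+0.0003(w-x)^2$, and define $\bar b$ and $\bar\Psi^0$ from $\bar\alpha$. The coefficients of $\alpha(s)$ and $\alpha(t)$ in $\Psi_w$ are nonnegative, so (9) gives
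$$\Psi_w(s,t,c)\le\bar\Gamma(s,t):=\bar\Psi^0(s,t)+\bar\psi\Big(\frac{\bar b(s)-\bar b(t)}2\Big).$$
The function $\bar\alpha$ satisfies parts (b) and (c) of Lemma 2, which are all that was used to prove (10). The Hessian of the last term is at most $0.13\,I$. Hence $\nabla^2\bar\Gamma\preceq-0.2\,I$ on $\Delta$.

At $(s,t)=(1.621,1.673)$ we have, to eight decimals,
$$\bar\alpha(s)=0.23382164,\quad\bar\alpha(t)=0.21305387,\quad\bar\alpha'(s)=-0.40055200,\quad\bar\alpha'(t)=-0.39824415.$$
At this point $\bar\Psi^0<-3.8\cdot10^{-5}$, the $\bar\psi$ term is below $2.4\cdot10^{-5}$, and $\|\nabla\bar\Gamma\|<10^{-4}$. By strong concavity, $\bar\Gamma\le-1.4\cdot10^{-5}+10^{-8}/0.4<0$ throughout $\Delta$. ∎

### 7.5 Proof of Theorem 4

The distribution is symmetric. Put $\rho=0.523$, $h=8a$, $S=24J$ and $D=24L$. These functions can be read from the four numbers drawn in step 2:

- $h(x)$ is the expected count of numbers above $x$.
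- $S(x,y)$ is the expected count of ordered pairs of distinct entries on the same side, with the first above $x$ and the second above $y$.
- $D(x,y)$ is the corresponding count for pairs on opposite sides.

Thus $h$ is linear on each bin, and $S$ and $D$ are bilinear on each *cell* $(i,j)$, the product of bins $i$ and $j$. At $x_0,\dots,x_7$ the values of $h$ are
$$4,\quad3.26,\quad2.65,\quad2.095,\quad1.555,\quad1.02,\quad0.51,\quad0.$$
The function $xh(x)$ is nonincreasing, so it is at most $4$. Conditions (1) and (2) read $S\le K$ and $D\ge\beta$, where
$$K(x,y)=3h(y)+\frac{24(\rho x-1)+3h(x)-3xyh(y)}{1+x},\qquad\beta(s,t)=\frac{3sh(s)+3th(t)-24\rho}{1+s}.$$

**Step 1: $K\ge0$.** This is inequality (3). For fixed $y$ its slack is linear in $x$ on each bin and increasing beyond $x_7$. So it suffices to take $x=x_i$.

The function $y\mapsto(xy-x-1)a(y)$ is nonpositive for $y\le1+1/x$. It increases for $1+1/x\le y\le1.75$, because there $a\ge0.1275$, $|a'|\le0.45$ and $y-1-1/x\le0.263$. For $y\ge1.75$ we have $a(y)=0.425(2.05-y)^+$. Hence its maximum is at most $0.425(1.05x-1)^2/(4x)$. The following comparison proves (3).

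| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| maximum $\le$ | .0003 | .0040 | .0109 | .0201 | .0308 | .0426 | .0554 | .0689 |
| $a(x_i)-1+\rho x_i\ge$ | .0230 | .0089 | .0111 | .0202 | .0311 | .0427 | .0574 | .0721 |

**Step 2: interpolation.** Suppose $F_{xx}\le C_1$ and $F_{yy}\le C_2$ on a cell, where $C_1,C_2\ge0$. At relative coordinates $(u,v)\in[0,1]^2$, the function $F$ is at least its bilinear interpolant minus
$$\frac{0.15^2}2\big(C_1u(1-u)+C_2v(1-v)\big)\le\frac{1.125\,(C_1+C_2)}{400}.\tag{14}$$
The quantity $\tilde h(x)=h(x)+(1+x)|h'(x)|$ is constant on each bin. It is at most $13.867$ on bin 0, at most $12.004$ from bin 1 on, and at most $10.915$ from bin 3 on. Differentiation gives
$$K_{xx}=\frac{2\big(3\tilde h(x)+3yh(y)-36.552\big)}{(1+x)^3},\qquad K_{yy}=\frac{6x|h'(y)|}{1+x},$$
$$-\beta_{ss}=\frac{2\big(3\tilde h(s)-3th(t)+12.552\big)}{(1+s)^3},\qquad-\beta_{tt}=\frac{6|h'(t)|}{1+s}.$$

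**Step 3: $S\le K$.** By Step 1 we need only the cells on which $S\not\equiv0$. These are $(0,5)$, $(5,0)$, and all $(i,j)$ with $i,j\le4$. Table 3 covers their corners.

**Table 3.** The pairs $400S(x_i,x_j)$ ; $\lfloor400K(x_i,x_j)\rfloor$

| $i\backslash j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| 0 | 2008; 2510 | 1680; 1773 | 1192; 1223 | 770; 801 | 452; 483 | 204; 263 | 0; 141 |
| 1 | 1680; 2272 | 1408; 1545 | 920; 1008 | 530; 604 | 244; 309 | 0; 118 | 0; 30 |
| 2 | 1192; 2133 | 920; 1415 | 576; 889 | 392; 500 | 176; 225 | 0; 59 | |
| 3 | 770; 2038 | 530; 1328 | 392; 812 | 268; 435 | 154; 178 | 0; 35 | |
| 4 | 452; 1961 | 244; 1258 | 176; 751 | 154; 385 | 68; 143 | 0; 20 | |
| 5 | 204; 1894 | 0; 1198 | 0; 698 | 0; 343 | 0; 115 | 0; 10 | |
| 6 | 0; 1845 | 0; 1154 | | | | | |

For $F=K-S$ we may take $(C_1,C_2)=(4.27,15.84)$ when $x$ is in bin 0, $(2.31,16.74)$ when $x$ is in bin 1, and $(1.89,19.4)$ when $1.3\le x\le1.9$. So the loss (14) is less than $24/400$. All corner values of $400F$ are at least $24$, except in cells $(3,4)$ and $(4,4)$.

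In these two cells we may take $(C_1,C_2)=(0.5,13.7)$. The corner values are at least $24$ at $y=x_4$ and at least $10$ at $y=x_5$. Hence
$$400F\ge24(1-v)+10v-0.6-62v(1-v)=62v^2-76v+23.4>0.$$

**Step 4: $D\ge\beta$ for $s\le t$.** For $t\ge x_7$ we have $\beta<0$. On the cells with $i\le j$, apply (14) to $F=D-\beta$. We may take $(C_1,C_2)=(10.73,14.8)$ when $t$ is in bin 0, and $(13.54,12.2)$ otherwise. The loss is less than $30/400$.

**Table 4.** The pairs $400D(x_i,x_j)$ ; $\lceil400\beta(x_i,x_j)\rceil$

| $i\backslash j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| 0 | 2792; 2290 | 2232; 2139 | 1988; 1957 | 1744; 1713 | 1414; 1383 | 1020; 961 | 612; 471 |
| 1 | | 1956; 1850 | 1712; 1680 | 1490; 1453 | 1188; 1146 | 820; 754 | 580; 299 |
| 2 | | | 1468; 1412 | 1246; 1200 | 944; 913 | 576; 546 | 336; 120 |
| 3 | | | | 1024; 927 | 722; 658 | 354; 313 | 136; −86 |
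| 4 | | | | | 506; 366 | 224; 42 | 34; −335 |

Every difference in Table 4 is at least $30$. At a corner $(x_{i+1},x_i)$ with $i\le4$, $D$ has the same value as at $(x_i,x_{i+1})$ and $\beta$ is smaller. At all remaining corners $400\beta<-100$. Hence $F\ge0$ on all these cells.

Both conditions of Lemma 1 hold, so the ratio is at most $1.523$. ∎
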